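# Exact and Minimax-Optimal Testing in Direct Effect Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct effect analysis learns the direction of a multivariate outcome that responds most clearly to a treatment, by solving a generalised eigenvalue problem. Durand, Varando and Camps-Valls bounded the null distribution of the leading eigenvalue by an $F$-distribution, and left its law under the null and the alternative open. We answer this question in the linear Gaussian model. We first obtain the best possible $F$ bound, whose degrees of freedom do not depend on the number of conditioning variables. We then give the exact conditional law under both hypotheses, and with it a test of exact size. Our main result determines the power of this test. For $d$ outcomes and $n$ samples, it asymptotically matches an oracle that knows the covariances when $d=o(n^{2/3})$, and this range is sharp. Residualising the treatment extends the range to $d=o(n)$ and gives the minimax detection rate, in signal-to-noise ratio, whenever $\limsup d/n<1$. Any $F$ bound can require a signal-to-noise ratio larger by a factor of order $d$.

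## 1 Introduction

Many treatments act on outcomes with a large number of coordinates. A climate forcing, for instance, changes an entire temperature field. Such an effect is easier to interpret after projection on a direction where it stands out from the background variability. Because this direction is learned from the data, one also needs to test whether the apparent effect is real.

Direct effect analysis (DEA), introduced by Durand et al. (2025), uses one optimisation problem for both tasks. The leading eigenvector of their loss $T_D$ estimates the direction with the largest signal-to-noise ratio (SNR), and the leading eigenvalue $\Lambda_D$ serves as a test statistic. Their testing theorem (Prop. 4.7) states that, for a scalar treatment in a linear Gaussian model, the null tail of $\Lambda_D$ is at most that of an $F$ statistic. They note that this loses power, and ask for the distribution under the null and the alternative.

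There are two difficulties. The denominator of $T_D$ contains the unknown effect of the conditioning variables. It is also dependent on the numerator as soon as these variables are correlated with the treatment.

We sharpen their bound as far as possible, and then show that even the sharp bound can waste most of the available power. We therefore calibrate $\Lambda_D$ by its exact conditional law and analyse the resulting test in growing dimension, with no assumption on the spectrum of the noise. The analysis shows that the SNR optimality of $T_D$ in the population carries over to minimax optimality of the test. It also reveals a failure in high dimension, which residualising the treatment removes.

## 2 Preliminary

Let $X\in\mathbb R$, $Y\in\mathbb R^d$ and $Z\in\mathbb R^r$ follow the structural causal model
$$Y:=\mu+bX+C^\top Z+N_y,\qquad N_y\sim\mathcal N(0,\Sigma),\quad \Sigma\succ0, \tag{1}$$
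with $N_y$ independent of $(X,Z)$. The hypothesis $H_0:X\perp\!\!\!\perp Y\mid Z$ is $b=0$. We observe $n$ independent copies and condition on the observed values of $(X,Z)$. Thus $Z$ may be a confounder or a mediator, and may contain nonlinear features. Vector treatments are considered in Sec. 4.4.

Write $\mathbf x,\mathbf Y,\mathbf Z$ for the centred data. Their columns lie in the space $\mathcal H$ of centred vectors, of dimension $m=n-1$. We assume that $(\mathbf x,\mathbf Z)$ has full column rank, $r\le n-3$ and $d\le n-2$. Let $\mathcal Z$ be the column space of $\mathbf Z$, and $\mathcal V$ its orthogonal complement in $\mathcal H$. Decompose
$$\mathbf x=s(e+a),\qquad s>0,\quad e\in\mathcal V,\quad |e|=1,\quad a\in\mathcal Z .$$
Here $|\cdot|$ is the Euclidean norm, and $1+|a|^2$ is the variance inflation factor of the treatment. For matrices, $\|\cdot\|$ is the operator norm.

In DEA the noise includes the contribution of $Z$. Over the observed design its covariance is
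$$\Sigma_N=\Sigma+C^\top\mathbf Z^\top\mathbf ZC/m .$$
The SNR of a direction $w$, per unit treatment, is $\gamma^2(w)=(w^\top b)^2/w^\top\Sigma_Nw$. It is maximised by $w_D=\Sigma_N^{-1}b$ (Durand et al., 2025, Prop. 4.1). We measure the size of the effect by the total SNR
$$\rho=s^2\gamma^2(w_D)=s^2\,b^\top\Sigma_N^{-1}b .$$
Finally, $1\ge\omega_1\ge\dots\ge\omega_d>0$ denote the eigenvalues of $\Sigma_N^{-1}\Sigma$. They are the fractions of the noise variance that $Z$ leaves unexplained.

### 2.1 Introductory example

Take $\Sigma=I$ and $\Sigma_N=\operatorname{diag}(1,2,\dots,d)$, which is possible when $r\ge d-1$. Then $\omega_i=1/i$. Let the treatment act on the first coordinate, and let $n$ be large compared with $d$.

Under $H_0$, the statistic $n\Lambda_D$ is close to $\sum_i g_i^2/i$, where the $g_i$ are independent standard Gaussians. This sum has mean about $\log d$ and bounded variance, and the effect adds $\rho$ to its mean. An $F$ bound places the threshold near $d$ or higher. The results of Sec. 4 give the following comparison.

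| Test | Order of $\rho$ needed for detection |
|---|---|
| $\Lambda_D$ with any valid $F$ bound | at least $d$ |
| Hotelling's test | at least $\sqrt d$ |
| $\Lambda_D$ with exact calibration | $1$, which is optimal |

### 2.2 Related work

**Multivariate $F$ tests:** The closest result is the bound of Durand et al. (2025), and we know of no later improvement. It compares $\Lambda_D$ with Hotelling's statistic. Our sharp bound adapts the classical derivation of Hotelling's law (Anderson, 2003, Ch. 5) to a denominator that is noncentral and depends on the numerator.

**Rotation tests:** Calibration by random rotations is due to Wedderburn and was developed by Langsrud (2005). Conditioning on a sufficient statistic of a Gaussian treatment model appears in Huang and Janson (2020) and in arXiv:2504.06685. The validity of our test follows from these principles. To study power, we compare the statistic with independent randomised copies, an idea of Hoeffding (1952). Dobriban (2022) proves consistency and rate optimality of randomisation tests for subadditive statistics. The ratio $\Lambda_D$ is not of this type.

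**Minimax signal detection:** With known variances, the detection rate $\|\omega\|_2$ is due to Laurent et al. (2012), extending Baraud (2002). Sharp constants in Gaussian sequence models are treated by Ingster and Suslina (2003). Our lower bounds use their priors. Bai and Saranadasa (1996) and Blanchard and Fermanian (2021) allow an unknown covariance, and arXiv:2612.45183 compares a two-sample rotation test with tests that know the covariances. These three works concern separation in the Euclidean norm. In DEA the norm $\Sigma_N^{-1}$ is itself unknown, and is estimated from the same confounded sample.

## 3 Testing Framework

### 3.1 The maximised statistic

Let $\hat b$ be the least-squares coefficient of $X$ in the full regression, and put $h=s\hat b=\mathbf Y^\top e$. The residual cross-product matrices of the restricted and full regressions differ by $hh^\top$. The empirical loss $T_D$ therefore has maximum
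$$\Lambda_D=\max_{w\neq0}\frac{(h^\top w)^2}{|(\mathbf Y-\mathbf x\hat b^\top)w|^2}, \tag{2}$$
attained at a direction $\hat w_D$. We write $\Lambda_\perp$ for the same statistic computed after replacing $\mathbf x$ by its residual $se$.

Using the full-model residuals in the denominator gives Hotelling's statistic $\Lambda_F$. It exists only for $d+r\le n-2$, and under $H_0$,
$$\Lambda_F\sim\chi^2_d/\chi^2_{n-r-d-1}. \tag{3}$$
In all such ratios the two variables are independent. The theorem of Durand et al. says that $\Lambda_D$ is stochastically smaller than $\Lambda_F$. Their Prop. 4.6 lists $n-r-2$ denominator degrees of freedom, which agrees with the classical value (3) only for $d=1$.

### 3.2 Empirical p-values

Let $\Pi$ be the orthogonal projection on the column space of $\mathbf Y$. Set $\bar a=a$ when working with $\Lambda_D$, and $\bar a=0$ when working with $\Lambda_\perp$. For unit vectors $\eta\in\mathcal V$, define
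$$R(\eta)=\frac{\eta^\top\Pi\eta}{(1-\bar a^\top\Pi\eta)^2},\qquad \frac1{L(\eta)}=\frac1{R(\eta)}+|(I-\Pi)\bar a|^2-1 . \tag{4}$$
Lemma A.1 shows that the observed statistic is $L(e)$. With the data fixed and $\eta$ uniform on the unit sphere of $\mathcal V$, put
$$\hat p=P_\eta\{L(\eta)\ge L(e)\}=P_\eta\{R(\eta)\ge R(e)\}. \tag{5}$$
We denote the two versions by $\hat p_D$ and $\hat p_\perp$. Both can be evaluated by sampling $\eta$, without refitting any regression.

## 4 Theoretical guarantees

We first give the finite-sample distribution theory and then turn to power. The level $\alpha\in(0,1)$ is fixed. Proofs are in the supplementary material.

### 4.1 Distribution of the leading eigenvalue

**Theorem 4.1 (Sharp $F$ bound).** *In model (1), for every $\xi>0$,*
$$P(\Lambda_D>\xi)\le P\left(\frac{\chi^2_d(s^2b^\top\Sigma^{-1}b)}{\chi^2_{n-d-1}}>\xi\right),$$
*where the argument of $\chi_d^2$ is its noncentrality. In particular, under $H_0$, $\frac{n-d-1}{d}\Lambda_D$ is stochastically smaller than $F(d,n-d-1)$. Equality holds when $a=0$ and $C=0$. Moreover, for every design and $d\ge2$,*
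$$\sup_{H_0}P(\Lambda_D>\xi)\ge P(\chi^2_{d-1}/\chi^2_{n-d-1}>\xi). \tag{6}$$

Compared with (3), all $r$ degrees of freedom spent on $Z$ are recovered. The bound also applies when $d+r>n-2$, where $\Lambda_F$ is undefined. By (6), knowledge of the design can improve it by at most one numerator degree of freedom. A substantially better threshold must therefore depend on the outcomes.

**Theorem 4.2 (Exact law under the null and the alternative).** *The following hold for both $\Lambda_D$ and $\Lambda_\perp$.*

1. *In model (1), conditionally on $(\mathbf Z^\top\mathbf Y,\mathbf Y^\top\mathbf Y)$, the statistic has the law of $L(\eta)$, where $\eta$ has density proportional to $\exp(s\,\eta^\top\mathbf Y\Sigma^{-1}b)$ on the unit sphere of $\mathcal V$.*
2. *Under $H_0$, $\hat p$ is uniform on $[0,1]$ for all $\Sigma$ and $C$.*
3. *Suppose, instead of (1), that $X$ given $Z$ is Gaussian with affine mean and constant positive variance. If $X\perp\!\!\!\perp Y\mid Z$, then $P(\hat p\le\alpha\mid\mathbf Y,\mathbf Z)\le\alpha$, whatever the law of $Y$ given $Z$.*

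### 4.2 Power and optimality

We now consider arbitrary sequences of designs and parameters such that, as $n\to\infty$,
$$n-r\to\infty,\qquad \limsup d/n<1,\qquad |a|=O(1). \tag{A}$$
The last condition says that the treatment is not almost a linear function of $Z$. Nothing is assumed about $\Sigma$ or $C$, and $d+r$ may exceed $n$. Since the sequences are arbitrary, the conclusions are uniform in the parameters.

Our benchmark is the oracle version of $T_D$, which knows $\Sigma$ and $\Sigma_N$. It rejects when $h^\top\Sigma_N^{-1}h$ exceeds the $(1-\alpha)$-quantile of its null law $\sum_i\omega_ig_i^2$. Its power, a weighted noncentral chi-square tail, is denoted by $\pi(b)$.

**Theorem 4.3 (Power of the exact test).** *Assume (A). Let $(\hat p,\Delta)$ be either $(\hat p_D,\ |a|^2\|\omega\|_1^2/n)$ or $(\hat p_\perp,\ 0)$.*

1. *If $\rho/(\|\omega\|_2+\Delta)\to\infty$, then $\hat p\to0$ in probability.*
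2. *If $d=o(n)$ and $\Delta=o(\|\omega\|_2)$, then*
$$\sup_{b\in\mathbb R^d}\big|P(\hat p\le\alpha)-\pi(b)\big|\to0 .$$

Since $\|\omega\|_1^2\le d^{3/2}\|\omega\|_2$, the term $\Delta$ is negligible whenever $d=o(n^{2/3})$. The next result shows that the rate $\|\omega\|_2$ cannot be improved. When no $\omega_i$ dominates, neither can the constant.

**Proposition 4.4 (Minimax optimality).**

1. *Fix $\Sigma$, $C$ and a value $\rho>0$. For every level-$\alpha$ test, even one that knows $\Sigma$ and $C$, there is a $b$ with total SNR $\rho$ at which the power is at most*
$$\alpha+\frac12\left[\exp\left(\frac{(1+|a|^2)^2\rho^2}{2\|\omega\|_2^2}\right)-1\right]^{1/2}.$$
2. *Assume (A) and $d=o(n)$. Take reference parameters $(\Sigma,C^0)$, with associated $\Sigma_N^0$ and $\omega^0$, such that $\omega^0_1=o(\|\omega^0\|_2)$. For fixed $c>0$, let*
$$\mathcal A_c=\{(C,b):\ \tfrac12\Sigma_N^0\preceq\Sigma_N\preceq2\Sigma_N^0,\ \ \rho\ge c\|\omega\|_2\}.$$
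*Then*
$$\inf_{\mathcal A_c}P(\hat p_\perp\le\alpha)\to\Phi\big(c/\sqrt2-\Phi^{-1}(1-\alpha)\big),$$
*and no level-$\alpha$ test of $H_0$ has asymptotically larger minimum power on $\mathcal A_c$. The same holds for $\hat p_D$ if $d=o(n^{2/3})$.*

### 4.3 Limits of the other tests

**Proposition 4.5 (Loss of power).** *Assume (A), $d\to\infty$ and $d=o(n)$.*

1. *Suppose $\limsup(\|\omega\|_1+\rho)/d<1$. Every level-$\alpha$ test $\{\Lambda_D>\xi_n\}$ whose threshold depends only on the design has power tending to zero. So does the test of Durand et al., with either choice of degrees of freedom.*
2. *Suppose $\Lambda_F$ is defined and $\rho=o(\omega_1\sqrt d)$. For some $b$ with total SNR $\rho$, Hotelling's test has power at most $\alpha+o(1)$.*
3. *Suppose $|a|=1$ and $\sqrt d\ll\rho\ll d^2/n$. There are parameters with total SNR $\rho$ and $\omega=(1,\dots,1,\frac12)$ for which $\hat p_D\to1$ and $\hat p_\perp\to0$ in probability.*

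The first two parts give the gaps in Sec. 2.1. Such gaps need a rich conditioning set, since at most $r$ of the $\omega_i$ differ from one.

The third part applies as soon as $d\gg n^{2/3}$. It shows that $\Delta$ cannot be dropped from Theorem 4.3. The reason is that the estimation error in $\hat b$ enters both the numerator and the denominator of (2). This produces a drift that is linear in $b$ and can outweigh the quadratic signal.

### 4.4 Vector treatments and the learned direction

Let $X\in\mathbb R^p$, and replace $bX$ in (1) by $b\,v^\top X$ with $v$ unknown. Assume that $(\mathbf X,\mathbf Z)$ has full column rank, and let $\mathcal E\subset\mathcal V$ be the span of the residualised treatments. Then
$$\Lambda_\perp=\max_{w\ne0}\frac{|P_{\mathcal E}\mathbf Yw|^2}{|(I-P_{\mathcal E})\mathbf Yw|^2}.$$
Define $\hat p_\perp$ by comparing $\mathcal E$ with a uniformly random $p$-dimensional subspace of $\mathcal V$. Define $s,e,a,\rho$ from $\mathbf x=\mathbf Xv$.

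**Corollary 4.6 (Vector treatments).** *This test has level $\alpha$. If $p$ is fixed, (A) holds and $\rho/\|\omega\|_2\to\infty$, its power tends to one.*

For a scalar treatment, the same estimates give a sample version of the optimality of $w_D$.

**Proposition 4.7 (Learned direction).** *If (A) holds, $d=o(n)$ and $b\ne0$, then*
$$1-\frac{\gamma^2(\hat w_D)}{\gamma^2(w_D)}=O_P\left(\frac{\|\omega\|_1}{\rho}+\frac dn\right).$$

## 5 Conclusion

We have determined the sharp $F$ bound and the exact conditional law of the DEA eigenvalue. Exact calibration gives an optimal test in moderate dimension. After residualising the treatment, the test remains rate-optimal when the dimension is proportional to the sample size.

The distributional results hold in finite samples. The power results are asymptotic and use the linear Gaussian model. Open questions include the optimal constant when $d/n$ has a positive limit, a growing number of treatments, and power with nonparametric regression estimators.

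# Supplementary Material

## A Proofs

All the test statistics are unchanged when $\mathbf Y$ is multiplied on the right by an invertible matrix. Choose $T$ with $T^\top\Sigma T=I$ and $T^\top\Sigma_NT=D^{-1}$, where $D=\operatorname{diag}(\omega)$. Replacing $\mathbf Y$ by $\mathbf YT$ and identifying $\mathcal H$ with $\mathbb R^m$ gives
$$\mathbf Y=M+(e+a)\theta^\top+\Xi,\qquad D=(I+M^\top M/m)^{-1},\qquad\rho=\theta^\top D\theta . \tag{7}$$
Here the columns of $M$ lie in $\mathcal Z$, the entries of $\Xi$ are independent $\mathcal N(0,1)$, and $\theta=sT^\top b$. In particular $|\theta|^2=s^2b^\top\Sigma^{-1}b$.

For a positive random $W$, the notation $U=O_P(W)$ means that $U/W$ is tight, and $U=o_P(W)$ means that $U/W\to0$ in probability.

### A.1 Auxiliary lemmas

**Lemma A.1.** *The statistic (2), computed with treatment vector $s(\eta+\bar a)$, equals $L(\eta)$.*

*Proof.* If $\Pi\eta=0$, both are zero. Otherwise put $y=\mathbf Yw$ and normalise by $\eta^\top y=1$. Since $\eta\perp\bar a$, the reciprocal of the statistic is the minimum of
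$$|y-\eta-\bar a|^2=|y-\bar a|^2-1=|y-\Pi\bar a|^2+|(I-\Pi)\bar a|^2-1 .$$
The vector $y-\Pi\bar a$ ranges over the vectors of the column space whose inner product with $\Pi\eta$ is $1-\bar a^\top\Pi\eta$. Its least squared norm is $1/R(\eta)$. ∎

The next lemma uses standard net arguments (Vershynin, 2018, Ch. 4), in a norm adapted to the mean.

**Lemma A.2.** *Let $V=M+\Xi$ be $k\times d$, with $M$ deterministic and $\Xi$ standard Gaussian. Put $K=kI+M^\top M$. Suppose $k\to\infty$ and $\limsup d/k<1$. There is a constant $c>0$ such that, uniformly in $M$,*
$$P(cK\preceq V^\top V\preceq16K)\to1 .$$
*If $d=o(k)$, then also $\|K^{-1/2}V^\top VK^{-1/2}-I\|=O_P(\sqrt{d/k})$, uniformly in $M$.*

*Proof.* Let $S=\{w:w^\top Kw=1\}$. The event $\|\Xi\|\le3\sqrt k$ has probability tending to one. On it, $|Vw|\le4$ for all $w\in S$. On the same event, $|Vw|\ge0.99-0.3>1/2$ for those $w\in S$ with $k|w|^2\le1/100$.

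For any other $w\in S$, the density of $Vw$ is at most $(2\pi|w|^2)^{-k/2}$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi\mathrm e/k)^{k/2}$, so $P(|Vw|\le x)\le(17x)^k$.

For $x\le1/2$, take an $x/8$-net of $S$ in the $K$-norm with at most $(17/x)^d$ points. The union bound over the net is at most $(289\,x^{1-d/k})^k$, which tends to zero for a small fixed $x$. Outside these exceptional events, $|Vw|\ge x-4x/8=x/2$ on $S$. This proves the first claim.

For the second, fix $w\in S$ and write
$$|Vw|^2-1=2\langle Mw,\Xi w\rangle+\big(|\Xi w|^2-k|w|^2\big).$$
Since $|Mw|\le1$ and $|w|^2\le1/k$, Gaussian and chi-square tail bounds give $P(||Vw|^2-1|>x)\le4\exp(-c'kx^2)$ for $x\le1$, with $c'$ absolute. The operator norm in the statement is at most twice the maximum of $||Vw|^2-1|$ over a $1/4$-net of size at most $9^d$. Take $x$ to be a large multiple of $\sqrt{d/k}$. ∎

**Lemma A.3.** *Let $V_0$ and $V=V_0+a\theta^\top$ have full column rank. Put*
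$$A=(V^\top V)^{-1},\quad A_0=(V_0^\top V_0)^{-1},\quad \tau^2=\theta^\top A\theta,\quad \tau_0^2=\theta^\top A_0\theta .$$

1. *$(1+|a|\tau_0)^{-2}A_0\preceq A\preceq(1+|a|\tau)^2A_0$. If $\theta\neq0$, then $|1/\tau-1/\tau_0|\le|a|$.*
2. *$\operatorname{tr}A\le\operatorname{tr}A_0+\|A\|$.*
3. *$|\theta^\top AV^\top a|\le|a|\tau$. If $\theta\ne0$, then $|1-\theta^\top AV^\top a|\le\tau/\tau_0$.*

*In particular, if $|a|\tau_0\to0$, then $\|A_0^{-1/2}AA_0^{-1/2}-I\|=O(|a|\tau_0)$.*

*Proof.* By Cauchy–Schwarz, $|\theta^\top w|\le\tau|Vw|$ and $|\theta^\top w|\le\tau_0|V_0w|$. Hence
$$|V_0w|\le(1+|a|\tau)|Vw|,\qquad |Vw|\le(1+|a|\tau_0)|V_0w| .$$
Inverting gives the matrix inequalities of part 1, and evaluating them at $\theta$ gives the scalar one. The final assertion follows because $\tau\le2\tau_0$ when $|a|\tau_0\le1/2$.

The two Gram matrices agree as quadratic forms on $\theta^\perp$. By interlacing, the $(i+1)$-th smallest eigenvalue of $V^\top V$ is at least the $i$-th smallest of $V_0^\top V_0$. Summing reciprocals gives part 2.

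The vector $VA\theta$ has norm $\tau$, which gives the first bound in part 3. If $\theta^\top w=1$, then $V_0w=Vw-a$, so
$$\langle VA\theta,V_0w\rangle=1-\theta^\top AV^\top a .$$
The minimum of $|V_0w|$ over such $w$ is $1/\tau_0$, which gives the second bound. ∎

### A.2 Distribution of the leading eigenvalue

*Proof of Theorem 4.1.* Put $g=\Xi^\top e$, so that $h=\theta+g$. The matrix in the denominator of (2) is
$$\tilde V=M-ag^\top+(I-ee^\top)\Xi . \tag{8}$$
Its columns lie in $e^\perp$, of dimension $n-2$. Given $h$, its entries in an orthonormal basis of $e^\perp$ are independent Gaussians of variance one. This remains true after rotating $\mathbb R^d$ so that $h$ lies on the first axis. Then
$$\Lambda_D=h^\top(\tilde V^\top\tilde V)^{-1}h=|h|^2/U,$$
where $U$ is the squared distance from the first column to the span of the others. Given $h$ and the other columns, $U$ is noncentral chi-square with $n-d-1$ degrees of freedom. It is therefore stochastically at least $\chi^2_{n-d-1}$, with equality if $M=0$ and $a=0$. Since $|h|^2\sim\chi_d^2(|\theta|^2)$, the bound follows.

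For $a=0$, (6) follows from the equality case. For $a\neq0$, take $\theta=0$, let the first column of $M$ be $ca$, and let the other columns be zero. As $c\to\infty$, $\Pi$ converges almost surely to the projection $\Pi_\infty$ on the span of $a$ and the last $d-1$ columns of $\Xi$. Since $\Pi_\infty a=a$, formula (4) gives
$$\Lambda_D\to\frac{e^\top\Pi_\infty e}{1-e^\top\Pi_\infty e}.$$
The vector $e$ lies in $a^\perp$, of dimension $n-2$. There $\Pi_\infty$ projects on a uniformly random subspace of dimension $d-1$. The limit thus has law $\chi^2_{d-1}/\chi^2_{n-d-1}$. ∎

*Proof of Theorem 4.2.* Let the orthogonal group of $\mathcal V$ act on the columns of $\mathbf Y$, fixing $\mathcal Z$. The pair $(\mathbf Z^\top\mathbf Y,\mathbf Y^\top\mathbf Y)$ is a maximal invariant. By (7), the density of $\mathbf Y$ is $f_*(y)\exp(e^\top y\theta)$ with $f_*$ invariant. Making the dependence on the data explicit, we also have $L_{Oy}(e)=L_y(O^\top e)$.

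Let $\varphi$ be bounded, and let $\psi$ be bounded and invariant. Substituting $Oy$ for $y$ and averaging over the group gives
$$\mathbb E[\varphi(L(e))\psi(\mathbf Y)]=\int f_*(y)\psi(y)\,\mathbb E_\eta\big[\varphi(L_y(\eta))\exp(\eta^\top y\theta)\big]\,dy ,$$
with $\eta$ uniform. The inner expectation is invariant, and the case $\varphi=1$ supplies the normalising factor. This proves part 1.

Part 2 follows if $R(\eta)$ has no atoms for almost every $\mathbf Y$. The set where $R=\infty$ is null. An atom at a finite value $c$ would give
$$\eta^\top\Pi\eta=c(1-\bar a^\top\Pi\eta)^2$$
on the whole sphere, by analyticity and $\dim\mathcal V\ge2$. Comparing $\eta$ with $-\eta$ gives $c\,\bar a^\top\Pi\eta=0$, so $\eta^\top\Pi\eta$ is constant. Hence $e^\top\Pi e'=0$ for a fixed unit vector $e'\in\mathcal V$ orthogonal to $e$.

Now $e^\top\Pi e'$ is a rational function of $\mathbf Y$. It is nonzero when the column space contains $e+e'$ and is orthogonal to $e-e'$, which is possible because $1\le d\le m-1$. It therefore vanishes with probability zero.

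In part 3, the projection of $\mathbf x$ on $\mathcal V$ is a centred isotropic Gaussian, given $\mathbf Y$, $\mathbf Z$ and the projection of $\mathbf x$ on $\mathcal Z$. Thus $e$ is uniform given $(\mathbf Y,\mathbf Z,s,a)$, and (5) is a valid conditional p-value. ∎

### A.3 Expansion of the rotated statistic

Assume (A) and fix $j\ge1$. Let $\eta_1,\dots,\eta_j$ be independent uniform unit vectors of $\mathcal V$, independent of $\mathbf Y$, and put $\eta_0=e$. Gram–Schmidt gives an orthonormal basis $e_0=e,e_1,\dots,e_j$ of their span $\mathcal F$, which we use as coordinates on $\mathcal F$. Since $\dim\mathcal V\to\infty$, we have $|\eta_i-e_i|=o_P(1)$.

Condition on these vectors, and split $\mathbf Y$ into its blocks in $\mathcal F$ and in $\mathcal F^\perp\supset\mathcal Z$:
$$H=e\theta^\top+G,\qquad V=V_0+a\theta^\top .$$
The matrices $G$ and $V_0-M$ are independent and standard Gaussian. We use the notation of Lemma A.3 and set
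$$t=\operatorname{tr}A,\quad u=1+t,\quad f=\|A\|_F,\quad\delta=\|\omega\|_2/m,\quad B=HAH^\top,\quad q=HAV^\top\bar a .$$
Note that $\delta\le\sqrt d/m\to0$.

The identity $H(V^\top V+H^\top H)^{-1}=(I+B)^{-1}HA$ gives, for unit $\eta\in\mathcal F$,
$$\eta^\top\Pi\eta=1-\eta^\top(I+B)^{-1}\eta,\qquad\bar a^\top\Pi\eta=\eta^\top(I+B)^{-1}q . \tag{9}$$
Lemma A.2, applied to $V$ and to $V_0$ respectively, gives
$$\|A\|=O_P(1/n),\qquad t=O_P(d/n),\qquad f=o_P(1), \tag{10}$$
$$\|A_0\|_F=O_P(\delta),\qquad\operatorname{tr}A_0=O_P(\|\omega\|_1/m),\qquad\tau_0^2\asymp\rho/m, \tag{11}$$
where the last comparison holds with probability tending to one.

Expand
$$B=tI+\tau^2ee^\top+(GAG^\top-tI)+e(GA\theta)^\top+(GA\theta)e^\top .$$
Likewise $q=q_0e+q_1$, with $q_0=\theta^\top AV^\top\bar a$ and $q_1=GAV^\top\bar a$. We have $|A\theta|^2\le\|A\|\tau^2\le f\tau^2$ and $|AV^\top\bar a|^2\le\|A\||a|^2$. Second moments given $V$ therefore yield
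$$\|GAG^\top-tI\|=O_P(f),\qquad|GA\theta|=O_P(\tau\sqrt f),\qquad|q_1|=O_P(n^{-1/2}). \tag{12}$$
Since $t\le\sqrt d\,f$, it follows that
$$t|q_1|=O_P\big(f\sqrt{d/n}\big). \tag{13}$$

The following expansion needs no upper bound on the signal.

**Lemma A.4.** *Suppose $\rho/\|\omega\|_2\to\infty$, and put $\sigma^2=\tau^2/(u+\tau^2)$. Then $f=o_P(\sigma^2)$. Uniformly over unit $\eta\in\mathcal F$,*
$$\eta^\top\Pi\eta=\frac{t+\sigma^2(e^\top\eta)^2}{u}+o_P(\sigma^2),\qquad\left|\bar a^\top\Pi\eta-\frac{q_0\,e^\top\eta}{u+\tau^2}\right|\le\epsilon, \tag{14}$$
*where $\epsilon=o_P(\sigma^2)+O_P(n^{-1/2})$ and $t\epsilon=o_P(\sigma^2)$.*

*Proof.* By Lemma A.3(1) and (11),
$$f/\tau^2\le(1/\tau+|a|)^2\|A_0\|_F\le(1/\tau_0+2|a|)^2\|A_0\|_F=o_P(1).$$
Hence $f/\sigma^2=f+uf/\tau^2=o_P(1)$.

Put $J=uI+\tau^2ee^\top$. Then
$$J\succeq I,\qquad |J^{-1/2}e|=\sigma/\tau,\qquad J^{-1}=(I-\sigma^2ee^\top)/u .$$
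By (12),
$$\|J^{-1/2}(I+B-J)J^{-1/2}\|=O_P(f+\sigma\sqrt f)=o_P(\sigma^2).$$
As $\sigma\le1$, we obtain
$$(I+B)^{-1}=J^{-1}+J^{-1/2}EJ^{-1/2},\qquad\|E\|=o_P(\sigma^2).$$
Substitute this in (9) and use $|q_0|\le|a|\tau$ and $\|(I+B)^{-1}\|\le1$. This gives (14) with $\epsilon=|a|\|E\|+|q_1|$. The bounds on $\epsilon$ follow from (10), (12) and (13). ∎

### A.4 Power of the exact test

*Proof of Theorem 4.3(1).* Take $j=1$. Since $\mathbb E\hat p=P\{R(\eta_1)\ge R(e)\}$, it suffices to show that this probability tends to zero.

The hypothesis and (11) give $|\bar a|\operatorname{tr}A_0=o_P(\tau_0)$. Also $\|A\|/\tau\le\sqrt f\sqrt{f/\tau^2}=o_P(1)$. Lemma A.3(2) therefore gives
$$|\bar a|t/\tau\le|\bar a|\operatorname{tr}A_0/\tau+o_P(1).$$
The right side is $O_P(1)$, because $1/\tau\le1/\tau_0+|a|$ and $\operatorname{tr}A_0=O_P(1)$. On the event $\{\tau>\tau_0\}$ it is $o_P(1)$.

Put $\beta=q_0/(u+\tau^2)$. From $|q_0|\le|\bar a|\tau$ we get $|\beta|\le|a|/2$ and $t|\beta|\le\sigma^2|\bar a|t/\tau$. Thus
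$$t|\beta|=O_P(\sigma^2),\qquad t|\beta|\,\mathbf 1\{\tau>\tau_0\}=o_P(\sigma^2). \tag{15}$$

Consider first the rotated direction. Since $e^\top\eta_1=o_P(1)$, (14) and (15) give $\bar a^\top\Pi\eta_1=o_P(1)$ and $t\,\bar a^\top\Pi\eta_1=o_P(\sigma^2)$. Consequently
$$R(\eta_1)=t/u+o_P(\sigma^2).$$

Consider next the observed direction. On $\{\tau\le\tau_0\}$ we have $0\le q_0\le2$. This is trivial for $\bar a=0$, and follows from Lemma A.3(3) for $\bar a=a$. On that event, therefore, $|1-\beta|\le1$. In all cases,
$$|1-\bar a^\top\Pi e|\le1+\nu,\qquad\nu=|\beta|\,\mathbf 1\{\tau>\tau_0\}+\epsilon ,$$
where $\nu=O_P(1)$ and $t\nu=o_P(\sigma^2)$. Hence
$$e^\top\Pi e-R(\eta_1)(1-\bar a^\top\Pi e)^2\ \ge\ \frac{t+\sigma^2}{u}-\frac tu(1+\nu)^2+o_P(\sigma^2)=\frac{\sigma^2}{u}+o_P(\sigma^2).$$
Since $u=O_P(1)$, this is positive with probability tending to one. ∎

*Proof of Theorem 4.3(2).* Let $h_0,\dots,h_j$ be the rows of $H$, and put
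$$Q_i=(h_i^\top Dh_i-\operatorname{tr}D)/\|\omega\|_2 .$$
These variables are independent. The variable $Q_0$ is the standardised oracle statistic, with mean $\rho/\|\omega\|_2$ and variance between $2$ and $2+4\rho/\|\omega\|_2$. The others are null copies, with mean $0$ and variance $2$.

Take any sequence of vectors $b$. It suffices to prove convergence along a further subsequence of each subsequence. If $\rho/\|\omega\|_2\to\infty$, both powers tend to one, by part 1 and Chebyshev's inequality. We may therefore assume that $\rho=O(\|\omega\|_2)$.

*Step 1: reduction to the oracle statistic.* Now $\tau_0^2=O_P(\delta)=o_P(1)$. Lemmas A.2 and A.3 give
$$A=D/m+A',\qquad A'=D^{1/2}ED^{1/2}/m,\qquad\|E\|=o_P(1),$$
where $E$ is a function of $V$. Thus $f$ and $\tau^2$ are $O_P(\delta)$, and $t=O_P(\|\omega\|_1/m)=o_P(1)$. By (12), $\|B-tI\|=O_P(\delta)$, so
$$(I+B)^{-1}=I/u-(B-tI)/u^2+O_P(\delta^2).$$
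Using (9), $u=1+o_P(1)$ and $|\eta_i-e_i|=o_P(1)$, we get
$$\eta_i^\top\Pi\eta_i=t/u+(h_i^\top Ah_i-\operatorname{tr}A)+o_P(\delta).$$

Given $V$, the second moment of $h_i^\top A'h_i-\operatorname{tr}A'$ is at most
$$(\theta^\top A'\theta)^2+2\|A'\|_F^2+4|A'\theta|^2\le\|E\|^2\,\frac{\rho^2+2\|\omega\|_2^2+4\omega_1\rho}{m^2}=o_P(\delta^2).$$
Hence $h_i^\top Ah_i-\operatorname{tr}A=\delta Q_i+o_P(\delta)$.

For the denominator of $R$, (9) gives $|\bar a^\top\Pi\eta_i|\le|\bar a|\tau+|q_1|=o_P(1)$. The assumption on $\Delta$ gives $|\bar a|t=o_P(\sqrt\delta)$. Together with (13) and $d=o(n)$, this yields $t|\bar a^\top\Pi\eta_i|=o_P(\delta)$. We conclude that
$$R(\eta_i)=t/u+\delta\,(Q_i+o_P(1)),\qquad i=0,\dots,j. \tag{16}$$

*Step 2: convergence of the p-values.* Pass to a subsequence along which $Q_0$ and $Q_1$ converge in law, to $\bar Q_0$ and $\bar Q_1$. Their laws do not depend on $j$.

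The inequality of Carbery and Wright (2001) states that a nonzero polynomial $W$ of degree at most two in standard Gaussians satisfies
$$P\{|W|\le x(\mathbb EW^2)^{1/2}\}\le c_1\sqrt x,$$
with $c_1$ absolute. Applied to $Q_i$ minus any constant, it shows that both limits have no atoms.

Let $S$ be the survival function of $\bar Q_1$. By (16), for every $j$,
$$\mathbb E\hat p^{\,j}=P\{R(\eta_i)\ge R(e)\text{ for }1\le i\le j\}\to\mathbb E\,S(\bar Q_0)^j .$$
The $j$-th moment of the oracle p-value is $P\{Q_i\ge Q_0\text{ for }1\le i\le j\}$, which has the same limit. Both p-values lie in $[0,1]$, so both converge in law to $S(\bar Q_0)$.

*Step 3: the limit has no atom at $\alpha$.* Since $\bar Q_0$ has no atoms, it is enough to show that $S$ equals $\alpha$ at only one point. Suppose that $S=\alpha$ on an interval $[x_1,x_2]$ with $x_1<x_2$. Choose a smooth function $\varphi$ that rises from $0$ to $1$ inside this interval and is constant on either side. Then $\operatorname{Var}\varphi(Q_1)\to\alpha(1-\alpha)$.

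On the other hand, $\mathbb E|\nabla Q_1|^4\le48$. The Gaussian Poincaré inequality and Cauchy–Schwarz give
$$\operatorname{Var}\varphi(Q_1)\le\mathbb E\big[\varphi'(Q_1)^2|\nabla Q_1|^2\big]\le\|\varphi'\|_\infty^2\sqrt{48\,P(x_1\le Q_1\le x_2)}\to0 .$$
This is a contradiction. The two powers therefore have the same limit. ∎

*Proof of Corollary 4.6.* Under $H_0$, the law of $\mathbf Y$ is invariant under rotations of $\mathcal V$. This gives the level, as in Theorem 4.2.

The statistic is an increasing function of the maximum of $\eta^\top\Pi\eta$ over unit vectors of $\mathcal E$. Take $j=p$, and realise the random subspace as the span of $\eta_1,\dots,\eta_p$. Its unit vectors satisfy $e^\top\eta=o_P(1)$ uniformly. By (14), the maximum over this subspace is $t/u+o_P(\sigma^2)$. Since $e\in\mathcal E$, the observed maximum is at least $(t+\sigma^2)/u+o_P(\sigma^2)$. Hence $\mathbb E\hat p_\perp\to0$. ∎

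### A.5 Minimax optimality

*Proof of Proposition 4.4.* Part 1 is the argument of Laurent et al. (2012, Prop. 1). Put $\kappa=1+|a|^2$. When $M$ is known, the statistic
$$(\mathbf Y-M)^\top(e+a)/\sqrt\kappa\sim\mathcal N(\sqrt\kappa\,\theta,I)$$
is sufficient. Take $\theta_i=\pm\sqrt{\rho\omega_i}/\|\omega\|_2$ with independent uniform signs, so that $\theta^\top D\theta=\rho$. The likelihood ratio of this mixture has null second moment
$$\prod_i\cosh(\kappa\theta_i^2)\le\exp\big(\kappa^2\rho^2/(2\|\omega\|_2^2)\big).$$
Total variation is at most half the square root of the chi-square divergence. This bounds the average power, and hence the power at some choice of signs.

For part 2, take any sequence in $\mathcal A_c$. It satisfies $\omega_1=o(\|\omega\|_2)$, so $Q_1$ converges to $\mathcal N(0,2)$ by Lyapunov's theorem. The linear Gaussian term of $Q_0$ has variance at most $4\omega_1\rho/\|\omega\|_2^2=o(\rho/\|\omega\|_2)$. Thus
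$$\pi(b)=\Phi\left(\frac{\rho}{\sqrt2\|\omega\|_2}-\Phi^{-1}(1-\alpha)\right)+o(1).$$
By Theorem 4.3(2), the minimum power of our tests is asymptotically at least the stated value.

For the converse, use the coordinates (7) of the reference parameters, with matrices $M^0$ and $D^0$. Fix $c'>c$, and take
$$\theta_i=\pm\big(c'\omega_i^0/\|\omega^0\|_2\big)^{1/2},\qquad M=M^0-a\theta^\top .$$
Then $\theta^\top D^0\theta=c'\|\omega^0\|_2=o(m)$. Apply Lemma A.3 to the matrices obtained by stacking $\sqrt mI$ on $M^0$ and on $M$. It shows that $(I+M^\top M/m)^{-1}$ lies between $(1-o(1))D^0$ and $(1+o(1))D^0$, uniformly over the signs. For large $n$, all these parameters therefore belong to $\mathcal A_c$.

Under them, $\mathbf Y=M^0+e\theta^\top+\Xi$. Compare their uniform mixture with the null whose mean is $M^0$. Under this null, with $g=\Xi^\top e$, the log likelihood ratio is
$$\sum_i\Big(\log\cosh(\theta_ig_i)-\frac{\theta_i^2}2\Big)=\frac12\sum_i\theta_i^2(g_i^2-1)-\frac1{12}\sum_i\theta_i^4g_i^4+O\Big(\sum_i\theta_i^6g_i^6\Big).$$
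Since $\max_i|\theta_i|\to0$ and $\sum_i\theta_i^4=c'^2$, this converges in law to $\mathcal N(-c'^2/4,\,c'^2/2)$. By the Neyman–Pearson lemma and Le Cam's third lemma, the average power of any level-$\alpha$ test is at most
$$\Phi\big(c'/\sqrt2-\Phi^{-1}(1-\alpha)\big)+o(1).$$
Let $c'\downarrow c$. Our tests have level $\alpha$, so this bound also applies to them and identifies their limit. ∎

### A.6 Loss of power and the learned direction

Assume (A) and $d=o(n)$. Apply Lemma A.2 to $M+(I-ee^\top)\Xi$, viewed as a matrix with columns in $e^\perp$. Then apply Lemma A.3 with $-g$ in place of $\theta$, for which $\tau_0^2=O_P(d/n)$. For the matrix (8), this gives
$$(\tilde V^\top\tilde V)^{-1}=D^{1/2}(I+E)D^{1/2}/m,\qquad\|E\|=O_P(\sqrt{d/n}). \tag{17}$$

*Proof of Proposition 4.5.* For part 1, (6) shows that a valid threshold satisfies $\liminf m\xi_n/d\ge1$. So does the $(1-\alpha)$-quantile of $\chi_d^2/\chi_k^2$ for any $1\le k\le n$, which covers both versions of the earlier test. By (17),
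$$m\Lambda_D=(1+o_P(1))\,h^\top Dh .$$
The variable $h^\top Dh$ has mean $\|\omega\|_1+\rho$ and variance at most $2d+4\rho=O(d)$. Chebyshev's inequality completes the proof.

For part 2, take $\theta$ on the first axis, so that $|\theta|^2=\rho/\omega_1=o(\sqrt d)$. The law of $\Lambda_F$ depends on the parameters only through $|\theta|^2$. We may thus apply Proposition 4.4(1) with $C=0$, for which the total SNR is $|\theta|^2$ and $\|\omega\|_2=\sqrt d$.

For part 3, let $v$ be the last coordinate vector of $\mathbb R^d$, and take
$$M=\sqrt m\,av^\top,\qquad\theta=-\sqrt{2\rho}\,v .$$
Then $\omega=(1,\dots,1,\frac12)$ and $\theta^\top D\theta=\rho$. Theorem 4.3(1) gives $\hat p_\perp\to0$.

For $\hat p_D$, use Sec. A.3 with $j=1$. Since $\rho=o(n)$, Lemmas A.2 and A.3 give $\|mA-D\|=o_P(1)$. Hence
$$t=(1+o_P(1))\,d/m,\qquad\tau^2=(1+o_P(1))\,\rho/m .$$
The assumptions on $\rho$ then imply $\tau=o_P(t)$ and $n^{-1/2}=o_P(\tau)$. Moreover,
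$$|V^\top a-\sqrt m\,v|=O_P(\sqrt\rho+\sqrt d)=o_P(\sqrt m),$$
so that $q_0=-\tau/\sqrt2+o_P(\tau)$. Lemma A.4 now yields
$$a^\top\Pi e=-\tau/\sqrt2+o_P(\tau),\qquad a^\top\Pi\eta_1=o_P(\tau).$$
It also shows that both $e^\top\Pi e$ and $\eta_1^\top\Pi\eta_1$ equal $(t/u)(1+o_P(\tau))$. Therefore
$$R(e)/R(\eta_1)=1-\sqrt2\,\tau+o_P(\tau).$$
This is below one with probability tending to one, so $\mathbb E\hat p_D\to1$. ∎

*Proof of Proposition 4.7.* In the coordinates (7), $\gamma^2(w)/\gamma^2(w_D)$ is the squared cosine of the angle between $D^{-1/2}w$ and $D^{1/2}\theta$. Since $\hat w_D\propto(\tilde V^\top\tilde V)^{-1}h$, (17) gives
$$D^{-1/2}\hat w_D\propto(I+E)(D^{1/2}\theta+D^{1/2}g).$$
The sine of the angle is thus at most $\|E\|+(1+\|E\|)|D^{1/2}g|/\sqrt\rho$. The claim follows from $\mathbb E|D^{1/2}g|^2=\|\omega\|_1$. ∎
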